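# A short proof of the convergence of phase field optimality conditions for a quasilinear Maxwell inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lam and Yousept on the sharp interface limit of a phase field regularised inverse problem in quasilinear magnetostatics. The domain is convex or of class $C^{1,1}$ with connected boundary, the material law is $C^1$, strongly monotone and Lipschitz, the data lie in $H^1$, and the regularisation weight is fixed. Along a subsequence, phase field minimisers converge to a minimiser of the total variation problem, and the associated domain variation formulas converge as well. A weighted Young inequality yields both the lower bound for the Ginzburg–Landau energy and the convergence of its first variation. An average over thresholds yields the upper bound. The proof does not invoke any Γ-convergence theorem, equipartition of energy, Reshetnyak's continuity theorem or approximation by smooth sets. It also shows that the linearised states converge strongly in $H^1$.

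**Key words.** Inverse problem, quasilinear Maxwell system, phase field, total variation, domain variation.

**AMS subject classification.** 35R30, 35Q60, 49J45, 49Q20

## 1 Introduction

Consider a body $\Omega\subset\mathbb R^3$ made of a ferromagnetic and a nonmagnetic material, and let $u$ be the indicator function of the ferromagnetic part. A stationary current density $j$ generates a vector potential $y=S(u)$, modelled by

$$
\operatorname{curl}\big(\nu(u,|\operatorname{curl}y|)\operatorname{curl}y\big)=j,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

with reluctivity $\nu(u,r)=\nu_0(1-u)+\nu_1(r)u$. Lam and Yousept [12] study the recovery of $u$ from a measurement $y_m$ of $y$ on an open set $D\subset\Omega$. With the misfit $J_f(u):=\frac12\|S(u)-y_m\|_{L^2(D)}^2$ and a weight $\alpha>0$, they consider the total variation problem

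$$
\min_{u\in BV(\Omega,\{0,1\})} J(u):=J_f(u)+\alpha\, TV(u) \tag{TVIP}
$$

and its phase field counterpart

$$
\min_{u\in\mathcal K} J_\varepsilon(u):=J_f(u)+\alpha E_\varepsilon(u). \tag{PFIP}
$$

Here $\mathcal K:=\{u\in H^1(\Omega):0\le u\le1\}$ and

$$
E_\varepsilon(u):=\int_\Omega e_\varepsilon(u)\,dx,\qquad e_\varepsilon(u):=\frac{\gamma\varepsilon}{2}|\nabla u|^2+\frac\gamma\varepsilon\Psi(u),\qquad \Psi(r):=\tfrac12r(1-r),\qquad \gamma:=\frac8\pi .
$$

Their main result [12, Thm. 6.11] concerns the limit $\varepsilon\to0$ for fixed $\alpha$. Along a subsequence, solutions of PFIP converge to a solution of TVIP, the minimal values converge, the linearised states converge weakly in $H^1$, and the domain variation formula for $J_\varepsilon$ converges to the one for $J$. The hypotheses are a convex or $C^{1,1}$ domain with connected boundary, a strongly monotone and Lipschitz $C^1$ material law, and $j,y_m\in H^1$ (see Assumption 3.1).

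Our aim is a short, self-contained proof of all these assertions under the same hypotheses (Theorem 5.2). It rests on three observations.

- Young's inequality, applied with a weight and a matrix that depend on a small parameter $t$, gives a lower bound for $E_\varepsilon$ plus $t$ times its first variation. The value $t=0$ is the liminf inequality. Once the energies converge, the two signs of $t$ force the first variations to converge (Lemma 4.2).
- If the optimal profile is placed across a level of a smooth function $f$, with width about $\varepsilon|\nabla f|$, then its energy integrated over all levels is at most about $\int_\Omega|\nabla f|\,dx$. This is Fubini's theorem, and it requires no regularity of the level sets (Lemma 4.1).
- The Helmholtz decomposition decouples both the state system and its linearisation, so that one stability estimate serves for both (Lemma 2.1).

Along the way we find that the linearised states converge strongly and that their multipliers do not depend on $\varepsilon$. Section 5.2, which is not needed for the main theorem, derives the resulting optimality conditions. They contain a term, absent from [12, (6.40)], that can be nonzero when the deformation moves $D$.

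Limits of this kind are also known for scalar inverse problems [3] and in shape optimisation [10]; see [11] for a recent numerical use of phase fields together with sharp interfaces. The proof in [12] takes the Γ-convergence of $E_\varepsilon$ from Modica [15] and Blowey and Elliott [4]. That route approximates sets of finite perimeter by smooth sets transversal to $\partial\Omega$, builds profiles from their distance functions, and extracts a diagonal sequence. For the first variations, [12] refers to Garcke [9]. The standard argument there goes back to Luckhaus and Modica [14], and combines equipartition of energy with Reshetnyak's continuity theorem, of which Spector [20] gave a simpler proof. A more quantitative approach compares the diffuse normal with a fixed vector field by means of a tilt excess or a relative entropy [8, 13]. None of these steps is needed below.

Several of our ideas are borrowed. The unweighted Young inequality and the substitution $\Phi(u)$ in Lemma 4.2 are due to Modica and Mortola [16]. Obtaining convergence of derivatives from convergence of energies and lower semicontinuity under perturbation is a known device, which Dal Maso, Francfort and Toader [6] use for elastic stresses. Selecting a good level by averaging is the familiar coarea argument, see [1, Thm. 3.42]. Layers whose width is scaled with the gradient of a level set function appear in Engquist, Tornberg and Tsai [7]. Lemma 2.1 is an elementary case of the saddle point theory of Brezzi [5] and Scheurer [18]. Our contribution is the form these ideas take in Lemmas 4.1 and 4.2, and the proof that results.

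Section 2 lists the standard facts we use and proves the stability estimate. Section 3 treats the state system, Section 4 the energies and minimisers, and Section 5 the main theorem and the optimality conditions.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^3$ is a bounded domain with connected boundary that is convex or of class $C^{1,1}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, for scalar and vector functions alike. The Jacobian matrix is denoted by $\mathrm D$ and the identity matrix by $\mathbb I$.

### 2.1 Function spaces for the Maxwell system

Let $H_0(\operatorname{curl})$ be the closure of $C_c^\infty(\Omega;\mathbb R^3)$ in the norm $\|y\|_{H(\operatorname{curl})}=(\|y\|^2+\|\operatorname{curl}y\|^2)^{1/2}$, and let $Z$ be its subspace of divergence-free fields. This is the orthogonal complement of the closed subspace $\nabla H_0^1(\Omega)$, so that

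$$
H_0(\operatorname{curl})=Z\oplus\nabla H^1_0(\Omega), \tag{2.1}
$$

orthogonally in both $L^2$ and $H(\operatorname{curl})$. We use two classical inequalities [2, Cor. 3.19, Thms. 2.12 and 2.17]. First,

$$
\|z\|\le C\|\operatorname{curl}z\|\qquad\forall z\in Z. \tag{2.2}
$$

Second, every $y\in H_0(\operatorname{curl})$ with $\operatorname{div}y\in L^2(\Omega)$ belongs to $H^1$, and

$$
\|y\|_{H^1}\le C\big(\|y\|_{H(\operatorname{curl})}+\|\operatorname{div}y\|\big). \tag{2.3}
$$

### 2.2 Functions of bounded variation

For $u\in BV(\Omega)$ we write $TV(u)=|\mathrm Du|(\Omega)$ and $\mathrm Du=\mu|\mathrm Du|$ with $|\mu|=1$. We need three textbook facts.

**(F1)** Bounded sets of $W^{1,1}(\Omega)$ are relatively compact in $L^1(\Omega)$. If $(w_k)$ is bounded in $W^{1,1}(\Omega)$ and $w_k\to u$ in $L^1(\Omega)$, then $u\in BV(\Omega)$ and $\nabla w_k\,dx\to \mathrm Du$ against test fields in $C_c(\Omega;\mathbb R^3)$ [1, Prop. 3.13, Thm. 3.23].

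**(F2)** In this situation, for every $P\in C(\overline\Omega;\mathbb R^{3\times3})$,

$$
\int_\Omega|P\mu|\,d|\mathrm Du|\le\liminf_{k\to\infty}\int_\Omega|P\nabla w_k|\,dx .
$$

Indeed, for $\zeta\in C_c(\Omega;\mathbb R^3)$ with $|\zeta|\le1$ we have $\int_\Omega\zeta\cdot P\mu\,d|\mathrm Du|=\lim_k\int_\Omega\zeta\cdot P\nabla w_k\,dx$, and the left-hand side of the claim is the supremum of these numbers [1, Prop. 1.47].

**(F3)** For $w\in BV(\Omega)$ there are $f_n\in C_c^\infty(\mathbb R^3)$ with $f_n\to w$ in $L^1(\Omega)$ and $\int_\Omega|\nabla f_n|\,dx\to TV(w)$. This is [1, Thm. 3.9] combined with the density of $C_c^\infty(\mathbb R^3)|_\Omega$ in $W^{1,1}(\Omega)$ on Lipschitz domains.

### 2.3 Saddle point problems

For $0<m\le L$, let $\mathcal M(m,L)$ be the class of maps $F:\Omega\times\mathbb R^3\to\mathbb R^3$ that are measurable in $x$ and satisfy $F(x,0)=0$ and

$$
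(F(x,s)-F(x,s'))\cdot(s-s')\ge m|s-s'|^2,\qquad |F(x,s)-F(x,s')|\le L|s-s'| .
$$

On $X:=H_0(\operatorname{curl})\times H_0^1(\Omega)$ define $\mathcal A_F:X\to X^*$ by

$$
\langle\mathcal A_F(y,\phi),(v,\psi)\rangle:=(F(\cdot,\operatorname{curl}y),\operatorname{curl}v)+(\nabla\phi,v)+(y,\nabla\psi).
$$

We use Zarantonello's theorem [21, Thm. 25.B]: a Lipschitz map from a real Hilbert space to its dual that is strongly monotone with constant $c>0$ is bijective, and its inverse has Lipschitz constant at most $1/c$.

**Lemma 2.1.** *For $F\in\mathcal M(m,L)$, the operator $\mathcal A_F$ is bijective, and its inverse is Lipschitz with a constant $C=C(m,\Omega)$. Consequently, if $F,F'\in\mathcal M(m,L)$, $\mathcal A_F(y,\phi)=\ell$ and $\mathcal A_{F'}(y',\phi')=\ell'$, then*

$$
\|(y',\phi')-(y,\phi)\|_X\le C\big(\|F'(\cdot,\operatorname{curl}y)-F(\cdot,\operatorname{curl}y)\|+\|\ell'-\ell\|_{X^*}\big). \tag{2.4}
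$$

*Proof.* Decompose $y=z+\nabla p$ and $v=\hat z+\nabla\hat p$ according to (2.1). The pairing becomes

$$
(F(\cdot,\operatorname{curl}z),\operatorname{curl}\hat z)+(\nabla\phi,\nabla\hat p)+(\nabla p,\nabla\psi).
$$

Thus $\mathcal A_F$ splits into two Dirichlet Laplacians and a Lipschitz operator $Z\to Z^*$, which is strongly monotone by (2.2). Each of the three has a Lipschitz inverse. For (2.4), apply the Lipschitz bound for $\mathcal A_{F'}^{-1}$ to $\ell'$ and $\mathcal A_{F'}(y,\phi)$. □

## 3 Analysis of the forward model

The following hypotheses are in force from now on. They are implied by (A1)–(A8) of [12].

**Assumption 3.1.** *The domain $\Omega$ is as in Section 2, $D\subset\Omega$ is open, $\alpha>0$, and $j,y_m\in H^1(\Omega;\mathbb R^3)$. Moreover, $\nu_1\in C^1([0,\infty))$, and there are constants $0<\underline\nu\le\nu_0\le\overline\nu$ with*

$$
\underline\nu\le\nu_1(r)\le\nu_0,\qquad \underline\nu\le(r\nu_1(r))'\le\overline\nu\qquad\forall r\ge0 .
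$$

Put $\mathcal F(u,s):=\nu(u,|s|)s$ for $(u,s)\in[0,1]\times\mathbb R^3$. Its Jacobian in $s$ is

$$
M(u,s)=\nu(u,|s|)\,\mathbb I+u\,\nu_1'(|s|)\frac{s\otimes s}{|s|},
$$

where the last term is zero at $s=0$. This matrix is symmetric and continuous in $(u,s)$. Its eigenvalues are $\nu(u,|s|)$ and $\nu_0(1-u)+u(\nu_1(|s|)+|s|\nu_1'(|s|))$, and both lie in $[\underline\nu,\overline\nu]$. Hence $(x,s)\mapsto\mathcal F(u(x),s)$ belongs to $\mathcal M(\underline\nu,\overline\nu)$ for every $u$ in

$$
\mathcal U:=\{u\in L^1(\Omega):0\le u\le1\},
$$

which we equip with the $L^1$ metric. The mixed form of (1.1) asks for $(y,\phi)\in X$ such that, for all $(v,\psi)\in X$,

$$
(\mathcal F(u,\operatorname{curl}y),\operatorname{curl}v)+(\nabla\phi,v)=(j,v),\qquad (y,\nabla\psi)=0. \tag{3.1}
$$

**Theorem 3.1.** *For every $u\in\mathcal U$, system (3.1) has a unique solution $(y,\phi)$. The multiplier $\phi$ does not depend on $u$, and $S:u\mapsto y$ is continuous from $\mathcal U$ to $H^1(\Omega;\mathbb R^3)$. In particular, $J_f$ is continuous on $\mathcal U$.*

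*Proof.* Existence and uniqueness follow from Lemma 2.1. Testing with $v=\nabla\psi$ gives $(\nabla\phi,\nabla\psi)=(j,\nabla\psi)$, which determines $\phi$. Since $\operatorname{div}y=0$, we have $y\in H^1$ by (2.3). If $u_k\to u$ in $\mathcal U$, then (2.3), (2.4) and dominated convergence give

$$
\|S(u_k)-S(u)\|_{H^1}\le C\|(u_k-u)\operatorname{curl}S(u)\|\to0. \qquad\square
$$

## 4 Phase field inverse problem

### 4.1 Two estimates for the Ginzburg–Landau energy

**Lemma 4.1.** *Let $w\in BV(\Omega,\{0,1\})$ and $0<\delta<\frac12$. For every sufficiently small $\varepsilon>0$ there is $v\in\mathcal K$ with*

$$
\|v-w\|_{L^1}\le2\delta,\qquad E_\varepsilon(v)\le\frac{TV(w)+\delta+\delta|\Omega|}{1-2\delta}.
$$

*Proof.* By (F3), choose $f\in C_c^\infty(\mathbb R^3)$ with $\|f-w\|_{L^1(\Omega)}\le\delta^2$ and $\int_\Omega|\nabla f|\,dx\le TV(w)+\delta$. The function $\lambda:=|\nabla f|+\delta$ is Lipschitz. Take any $\varepsilon$ with

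$$
\pi\varepsilon\big(\|\lambda\|_{L^\infty}+\|\nabla\lambda\|_{L^\infty}\big)\le\delta. \tag{4.1}
$$

Let $q(r):=\frac12(1+\sin r)$ for $|r|\le\frac\pi2$, extended by $0$ on the left and by $1$ on the right. Then $q\in C^1(\mathbb R)$, $(q')^2=2\Psi(q)$ and $\gamma\int_{\mathbb R}(q')^2\,dr=1$. For a threshold $\theta\in\mathbb R$, set

$$
\rho_\theta:=\frac{f-\theta}{\varepsilon\lambda},\qquad v_\theta:=q(\rho_\theta)\in\mathcal K .
$$

We have $\varepsilon\nabla\rho_\theta=(\nabla f-\varepsilon\rho_\theta\nabla\lambda)/\lambda$. By (4.1), $\varepsilon|\nabla\rho_\theta|\le1$ a.e. on $\{|\rho_\theta|\le\frac\pi2\}$, and $q'(\rho_\theta)=0$ elsewhere. Therefore

$$
e_\varepsilon(v_\theta)\le\frac\gamma\varepsilon\,q'(\rho_\theta)^2\quad\text{a.e. in }\Omega,\qquad\text{while}\qquad \int_{\mathbb R}\frac\gamma\varepsilon\,q'(\rho_\theta(x))^2\,d\theta=\lambda(x).
$$

By Fubini's theorem, some $\theta\in[\delta,1-\delta]$ satisfies $E_\varepsilon(v_\theta)\le(1-2\delta)^{-1}\int_\Omega\lambda\,dx$. This is the energy bound.

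Suppose that $|f(x)-w(x)|\le\delta/2$. If $w(x)=1$, then $f(x)-\theta\ge\delta/2$, so $\rho_\theta(x)\ge\pi/2$ by (4.1) and $v_\theta(x)=1$. Likewise $v_\theta(x)=0$ if $w(x)=0$. Hence $\|v_\theta-w\|_{L^1}\le|\{|f-w|>\delta/2\}|\le2\delta$ by Chebyshev's inequality. □

For $V\in C^1(\overline\Omega;\mathbb R^3)$, the first variations of the two regularisers are the expressions

$$
\begin{aligned}
\mathrm DE_\varepsilon(u)[V]&:=\int_\Omega e_\varepsilon(u)\operatorname{div}V-\gamma\varepsilon\,\nabla u\cdot\mathrm DV\,\nabla u\,dx,\\
\mathrm DTV(u)[V]&:=\int_\Omega(\operatorname{div}V-\mu\cdot\mathrm DV\mu)\,d|\mathrm Du| .
\end{aligned}
$$

**Lemma 4.2.** *Let $\varepsilon_k\to0$ and $u_k\in\mathcal K$ with $\sup_kE_{\varepsilon_k}(u_k)<\infty$. Then $(u_k)$ is relatively compact in $L^1(\Omega)$. If $u_k\to u$ in $L^1(\Omega)$, the following hold.*

(i) *$u\in BV(\Omega,\{0,1\})$ and $TV(u)\le\liminf_kE_{\varepsilon_k}(u_k)$.*

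(ii) *If $E_{\varepsilon_k}(u_k)\to TV(u)$, then $\mathrm DE_{\varepsilon_k}(u_k)[V]\to\mathrm DTV(u)[V]$ for all $V\in C^1(\overline\Omega;\mathbb R^3)$.*

*Proof.* Let $\Phi(r):=\gamma\int_0^r\sqrt{2\Psi(\tau)}\,d\tau$ for $r\in[0,1]$, and put

$$
w_k:=\Phi(u_k),\qquad a:=\sqrt{\gamma\varepsilon_k}\,\nabla u_k,\qquad b:=\sqrt{2\gamma\Psi(u_k)/\varepsilon_k},\qquad e:=e_{\varepsilon_k}(u_k).
$$

Then $\nabla w_k=ba$ and $e=\frac12(|a|^2+b^2)$. In particular $|\nabla w_k|\le e$, so $(w_k)$ is bounded in $W^{1,1}(\Omega)$. Since $\Phi(0)=0$, $\Phi(1)=1$ and $|\Phi'-1|\le1$, we have $|\Phi(r)-r|\le\min\{r,1-r\}\le4\Psi(r)$. As $\int_\Omega\Psi(u_k)\,dx=O(\varepsilon_k)$, it follows that $w_k-u_k\to0$ in $L^1(\Omega)$, and (F1) gives the compactness. If $u_k\to u$, then $w_k\to u$ as well, so $u\in BV(\Omega)$. Also $\int_\Omega\Psi(u)\,dx=0$, so $u\in\{0,1\}$ a.e.

Fix $V$, let $h:=\operatorname{div}V$, and let $|t|\le1$ be so small that $1+th\ge0$. Set

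$$
P_t:=(1+th)(\mathbb I-t\,\mathrm DV).
$$

Young's inequality and $|a|^2\le2e$ give, with $C=C(V)$,

$$
|P_t\nabla w_k|\le(1+th)\,\frac{b^2+|a-t\,\mathrm DVa|^2}{2}\le e+t\,(he-a\cdot\mathrm DVa)+Ct^2e .
$$

On the other hand, since $|\mu|=1$,

$$
|P_t\mu|\ge\mu\cdot P_t\mu\ge1+t\,(h-\mu\cdot\mathrm DV\mu)-Ct^2 .
$$

Inserting these two pointwise bounds into (F2), we obtain

$$
TV(u)+t\,\mathrm DTV(u)[V]\le\liminf_{k\to\infty}\Big(E_{\varepsilon_k}(u_k)+t\,\mathrm DE_{\varepsilon_k}(u_k)[V]\Big)+C't^2, \tag{4.2}
$$

with $C'$ independent of $t$. The choice $t=0$ proves (i). In the situation of (ii), the energies cancel. Dividing by $t$ and letting $t\downarrow0$, respectively $t\uparrow0$, gives

$$
\limsup_{k\to\infty}\mathrm DE_{\varepsilon_k}(u_k)[V]\le\mathrm DTV(u)[V]\le\liminf_{k\to\infty}\mathrm DE_{\varepsilon_k}(u_k)[V]. \qquad\square
$$

### 4.2 Convergence of solutions

PFIP has solutions by the direct method, since $\mathcal K$ is weakly closed in $H^1(\Omega)$ and $J_f$ is continuous on $\mathcal U$.

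**Theorem 4.3.** *Let $\varepsilon_k\to0$, and let $u_k$ solve PFIP with $\varepsilon=\varepsilon_k$. There is a solution $u$ of TVIP such that, along a subsequence,*

$$
u_k\to u\ \text{ in }L^1(\Omega),\qquad J_{\varepsilon_k}(u_k)\to J(u),\qquad E_{\varepsilon_k}(u_k)\to TV(u).
$$

*Proof.* Comparison with the zero function gives $\alpha E_{\varepsilon_k}(u_k)\le J_f(0)$. By Lemma 4.2 and Theorem 3.1, a subsequence converges in $L^1(\Omega)$ to some $u\in BV(\Omega,\{0,1\})$, with $J_f(u_k)\to J_f(u)$ and $J(u)\le\liminf_kJ_{\varepsilon_k}(u_k)$.

Let $w\in BV(\Omega,\{0,1\})$. Minimality of $u_k$ and Lemma 4.1 yield

$$
\limsup_{k\to\infty}J_{\varepsilon_k}(u_k)\le\sup_{v\in\mathcal U,\ \|v-w\|_{L^1}\le2\delta}J_f(v)+\alpha\,\frac{TV(w)+\delta+\delta|\Omega|}{1-2\delta}.
$$

The right-hand side tends to $J(w)$ as $\delta\to0$, because $J_f$ is continuous. Thus $u$ solves TVIP. Taking $w=u$ shows $J_{\varepsilon_k}(u_k)\to J(u)$, and subtracting the misfits gives the last limit. □

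## 5 First-order analysis

### 5.1 Convergence of the domain variation formulas

The formulas of [12] involve an admissible velocity field only through its value at time zero, which is a $C^2$ field on $\overline\Omega$. We therefore let $V\in C^2(\overline\Omega;\mathbb R^3)$ be arbitrary and set

$$
B:=\mathrm DV-(\operatorname{div}V)\,\mathbb I,\qquad A:=B+\mathrm DV^\top,\qquad g:=(\mathrm Dj)V-Bj\in L^2(\Omega;\mathbb R^3).
$$

Let $u\in\mathcal U$ have state $(y,\phi)$, and abbreviate $M:=M(u,\operatorname{curl}y)$. The linearised system asks for $(\dot Y,\dot\phi)=(\dot Y[V],\dot\phi[V])\in X$ such that, for all $(v,\psi)\in X$,

$$
\begin{aligned}
(M\operatorname{curl}\dot Y,\operatorname{curl}v)+(\nabla\dot\phi,v)&=(g+A\nabla\phi,v)-\big(MB\operatorname{curl}y+\mathrm DV^\top\mathcal F(u,\operatorname{curl}y),\operatorname{curl}v\big),\\
(\dot Y,\nabla\psi)&=(Ay,\nabla\psi).
\end{aligned} \tag{5.1}
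$$

**Remark 5.1.** This is system (6.27) of [12], where $A$ and $B$ are called $A'(0)$ and $B'(0)$. To compare the two, note that

$$
M(u,s)Bs+\mathrm DV^\top\mathcal F(u,s)=\nu(u,|s|)As+u\,\frac{\nu_1'(|s|)}{|s|}(s\cdot Bs)\,s .
$$

Formula (6.28) of [12] has $B^\top j$ in place of $Bj$, whereas the derivation that follows it ends with $Bj$. This subsection uses only that $g$ is a fixed element of $L^2$, so it covers both versions.

**Lemma 5.1.** *For every $u\in\mathcal U$, system (5.1) has a unique solution. The multiplier $\dot\phi$ does not depend on $u$, and $u\mapsto\dot Y$ is continuous from $\mathcal U$ to $H^1(\Omega;\mathbb R^3)$.*

*Proof.* The map $(x,s)\mapsto M(x)s$ belongs to $\mathcal M(\underline\nu,\overline\nu)$, so Lemma 2.1 gives a unique solution. Testing with $v=\nabla\psi$ gives $(\nabla\dot\phi,\nabla\psi)=(g+A\nabla\phi,\nabla\psi)$, which determines $\dot\phi$ without reference to $u$. The second equation says that $\operatorname{div}\dot Y=\operatorname{div}(Ay)$. This lies in $L^2$ because $A\in C^1(\overline\Omega)$ and $y\in H^1$. Hence $\dot Y\in H^1$ by (2.3).

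Let $u_k\to u$ in $\mathcal U$. By Theorem 3.1, $y_k\to y$ in $H^1$. The matrices $M_k:=M(u_k,\operatorname{curl}y_k)$ are then uniformly bounded and converge to $M$ in measure. By dominated convergence, $(M_k-M)\operatorname{curl}\dot Y\to0$ in $L^2$, and the right-hand sides of (5.1) converge in $X^*$. So $\dot Y_k\to\dot Y$ in $H(\operatorname{curl})$ by (2.4). Finally, $\operatorname{div}(\dot Y_k-\dot Y)=\operatorname{div}(A(y_k-y))\to0$ in $L^2$, and (2.3) applies. □

For $u\in\mathcal U$, put

$$
\Lambda(u)[V]:=\int_D(y-y_m)\cdot\big(\dot Y[V]-\mathrm DV^\top y-(\mathrm Dy_m)V\big)+\tfrac12|y-y_m|^2\operatorname{div}V\,dx .
$$

For $u\in\mathcal K$ and $u\in BV(\Omega,\{0,1\})$, respectively, define

$$
\mathrm DJ_\varepsilon(u)[V]:=\Lambda(u)[V]+\alpha\,\mathrm DE_\varepsilon(u)[V],\qquad \mathrm DJ(u)[V]:=\Lambda(u)[V]+\alpha\,\mathrm DTV(u)[V].
$$

These are the right-hand side of [12, (6.40)] and the limit expression in [12, Thm. 6.11]. The next theorem contains all assertions of the latter.

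**Theorem 5.2.** *Under Assumption 3.1, let $\varepsilon_k\to0$ and let $u_k$ solve PFIP with $\varepsilon=\varepsilon_k$. There are a solution $u\in BV(\Omega,\{0,1\})$ of TVIP and a subsequence along which*

$$
u_k\to u\ \text{ in }L^1(\Omega),\qquad J_{\varepsilon_k}(u_k)\to J(u), \tag{5.2}
$$

*and, for every $V\in C^2(\overline\Omega;\mathbb R^3)$,*

$$
\dot Y_k[V]\to\dot Y[V]\ \text{ strongly in }H^1(\Omega;\mathbb R^3),\qquad \dot\phi_k[V]=\dot\phi[V], \tag{5.3}
$$

$$
\mathrm DJ_{\varepsilon_k}(u_k)[V]\to\mathrm DJ(u)[V]. \tag{5.4}
$$

*Here $(\dot Y_k[V],\dot\phi_k[V])$ and $(\dot Y[V],\dot\phi[V])$ are the solutions of (5.1) for $u_k$ and $u$.*

*Proof.* Take the subsequence and the limit from Theorem 4.3. This gives (5.2), and (5.3) follows from Lemma 5.1. Since $y_k\to y$ and $\dot Y_k[V]\to\dot Y[V]$ in $L^2$, we have $\Lambda(u_k)[V]\to\Lambda(u)[V]$. Since $E_{\varepsilon_k}(u_k)\to TV(u)$, Lemma 4.2(ii) gives $\mathrm DE_{\varepsilon_k}(u_k)[V]\to\mathrm DTV(u)[V]$. Together these limits prove (5.4). □

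### 5.2 The optimality system

The proof of the main theorem is complete. We now show how its formulas arise by differentiation, and which equations they satisfy at minimisers.

Let $V\in C_c^2(\mathbb R^3;\mathbb R^3)$ be a field whose flow $T_t$ maps $\Omega$ onto itself. This is the case for fields tangential to $\partial\Omega$, as considered in [12]; see [19, Chap. 2]. For $y\in H^1$, put

$$
R(y)[V]:=\frac12\int_D\operatorname{div}\big(|y-y_m|^2V\big)\,dx .
$$

**Proposition 5.3.** *For such $V$, and for $u\in\mathcal K$ with $y=S(u)$,*

$$
\frac{d}{dt}\Big|_{t=0}J_\varepsilon(u\circ T_t^{-1})=\mathrm DJ_\varepsilon(u)[V]-R(y)[V].
$$

*Proof.* Let $G_t:=\mathrm DT_t$, $\xi_t:=\det G_t$, $B_t:=\xi_t^{-1}G_t$ and $N_t:=\xi_tG_t^{-1}G_t^{-\top}$. Uniformly on $\overline\Omega$ and up to $o(t)$,

$$
G_t=\mathbb I+t\,\mathrm DV,\qquad \xi_t=1+t\operatorname{div}V,\qquad B_t=\mathbb I+tB,\qquad N_t=\mathbb I-tA .
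$$

Composition with $T_t$ is strongly continuous in $t$ on $L^2(\Omega)$, and uniformly bounded for $|t|\le1$. Hence, for $f\in H^1$,

$$
f\circ T_t=f+\int_0^t\big((\mathrm Df)V\big)\circ T_\tau\,d\tau=f+t(\mathrm Df)V+o(t)\quad\text{in }L^2. \tag{5.5}
$$

A change of variables gives

$$
E_\varepsilon(u\circ T_t^{-1})=\int_\Omega\frac{\gamma\varepsilon}2N_t\nabla u\cdot\nabla u+\frac\gamma\varepsilon\Psi(u)\,\xi_t\,dx,
$$

whose derivative at $t=0$ is $\mathrm DE_\varepsilon(u)[V]$. It remains to differentiate $y^t:=S(u\circ T_t^{-1})$.

The map $v\mapsto\tilde v:=G_t^\top(v\circ T_t)$ is an isomorphism of $H_0(\operatorname{curl})$, and $(\operatorname{curl}v)\circ T_t=B_t\operatorname{curl}\tilde v$ [17, Cor. 3.58]. Pulling back (3.1), we find that $\omega_t:=(G_t^\top(y^t\circ T_t),\phi\circ T_t)$ solves $\mathcal A_t\omega_t=\ell_t$, where

$$
\begin{aligned}
\langle\mathcal A_t(z,\chi),(v,\psi)\rangle&:=(F_t(\cdot,\operatorname{curl}z),\operatorname{curl}v)+(N_t\nabla\chi,v)+(N_tz,\nabla\psi),\\
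\langle\ell_t,(v,\psi)\rangle&:=(B_t^{-1}(j\circ T_t),v),
\end{aligned}
$$

and $F_t(\cdot,s):=G_t^\top\mathcal F(u,B_ts)$.

The Jacobian of $F_t$ differs from $M(u,B_ts)$ by $O(t)$, so $F_t\in\mathcal M(\underline\nu/2,2\overline\nu)$ for small $|t|$. Moreover, $\mathcal A_t-\mathcal A_{F_t}$ is linear with norm $O(t)$. Applying Lemma 2.1 and absorbing this perturbation, we get

$$
\|\omega-\omega_t\|_X\le C\|\mathcal A_t\omega-\ell_t\|_{X^*}\qquad\forall\omega\in X, \tag{5.6}
$$

uniformly for small $|t|$.

Choose $\omega=(y+t\dot Y,\phi+t\dot\phi)$ and put $\sigma:=\operatorname{curl}\dot Y+B\operatorname{curl}y$. Then $B_t\operatorname{curl}(y+t\dot Y)=\operatorname{curl}y+t\sigma+o(t)$ in $L^2$. Since $\mathcal F(u,\cdot)$ is $C^1$ and uniformly Lipschitz, dominated convergence gives

$$
F_t(\cdot,\operatorname{curl}(y+t\dot Y))=\mathcal F(u,\operatorname{curl}y)+t\big(M\sigma+\mathrm DV^\top\mathcal F(u,\operatorname{curl}y)\big)+o(t)\quad\text{in }L^2 .
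$$

Also $B_t^{-1}(j\circ T_t)=j+tg+o(t)$ in $L^2$ by (5.5). In $\mathcal A_t\omega-\ell_t$, the terms of order zero therefore cancel by (3.1), and those of order one cancel by (5.1). So (5.6) yields

$$
\omega_t=(y,\phi)+t(\dot Y,\dot\phi)+o(t)\quad\text{in }X .
$$

Undoing the pull-back, with (5.5) applied to $y$ and $T_{-t}$, we obtain

$$
y^t=y+t\big(\dot Y-\mathrm DV^\top y-(\mathrm Dy)V\big)+o(t)\quad\text{in }L^2 .
$$

The derivative of $J_f(u\circ T_t^{-1})$ at $t=0$ is thus

$$
\int_D(y-y_m)\cdot\big(\dot Y-\mathrm DV^\top y-(\mathrm Dy)V\big)\,dx=\Lambda(u)[V]-R(y)[V]. \qquad\square
$$

**Corollary 5.4.** *In the setting of Theorem 5.2, every $V\in C_c^2(\mathbb R^3;\mathbb R^3)$ whose flow preserves $\Omega$ satisfies*

$$
\mathrm DJ_{\varepsilon_k}(u_k)[V]=R(S(u_k))[V],\qquad \mathrm DJ(u)[V]=R(S(u))[V].
$$

*If the flow also preserves $D$, for instance if $D=\Omega$, then both right-hand sides are zero.*

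*Proof.* Since $u_k\circ T_t^{-1}\in\mathcal K$, the first identity follows from minimality and Proposition 5.3. The second is its limit, by (5.4) and Theorem 3.1. Finally, by (5.5), $R(y)[V]$ is the derivative at $t=0$ of $\frac12\int_{T_t(D)}|y-y_m|^2\,dx$, which is constant if $T_t(D)=D$. □

**Remark 5.2.** In [12, Thm. 6.10], the identity $\mathrm DJ_{\varepsilon_k}(u_k)[V]=0$ is stated without the condition $T_t(D)=D$. In that generality the term $R$ cannot be dropped. Let $j=0$, let $y_m$ be a constant unit vector, and let $D$ be a ball compactly contained in $\Omega$. Then $S\equiv0$, the zero function solves PFIP, and $\mathrm DJ_\varepsilon(0)[V]=\frac12\int_D\operatorname{div}V\,dx$. This is nonzero for $V\in C_c^\infty(\Omega;\mathbb R^3)$ with $V(x)=x$ on $D$. The convergence theorem is unaffected, since it holds for every open $D\subset\Omega$.
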